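# Estimating the capacity of a functional linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for kernel methods in functional linear regression involve the capacity $\mathrm{Tr}((L_C^{1/2}L_KL_C^{1/2})^s)$, where the kernel $K$ is known and the covariance $C$ is not. We determine how accurately it can be estimated from $n$ curves. For every continuous kernel and every $0<s<1$, the minimax risk is an explicit function of the eigenvalues of $L_K$, up to constant factors in the risk and the sample size. Only a fourth moment condition is assumed, and the two operators need not commute. For polynomially decaying eigenvalues there are four regimes. In the three that are slower than $n^{-1/2}$, no estimator based on the kernel Gram matrix is optimal.

## 1 Introduction

Let $\mathcal T$ be a compact cube, and let a centered random function $X\in L^2(\mathcal T)$ generate a response $Y=\langle\beta^*,X\rangle_2+\varepsilon$. Let $L_C$ be the covariance operator of $X$, and let $L_K$ be the integral operator of a continuous reproducing kernel $K\not\equiv0$. Guo, Guo and Shi [1] analyze the iteration
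$$\hat\beta_{t+1}=\hat\beta_t-\eta_t(\langle\hat\beta_t,x_t\rangle_2-y_t)L_Kx_t$$
under the assumption that the *capacity*
$$F=\mathrm{Tr}(\mathscr L_K^s),\qquad \mathscr L_K=L_C^{1/2}L_KL_C^{1/2},$$
is finite. Each of their four convergence theorems caps the initial step-size by a multiple of a negative power of $F$. Yet $F$ depends on the unknown covariance.

We ask how well $F$ can be estimated from independent copies $x_1,\dots,x_n$ of $X$. The function $x^s$ is singular at zero, so $F$ is sensitive to the many small eigenvalues that a sample covariance of rank $n$ misses. On the other hand, one factor of $\mathscr L_K$ is known. We find the minimax risk for each kernel separately, and show that attaining it can require using this factor beyond the inner products $\langle x_i,L_Kx_j\rangle_2$.

Section 2 states the results, and Section 3 relates them to earlier work. Section 4 constructs the estimator and decomposes its error. Sections 5 and 6 prove the upper and lower bounds. The appendix contains the facts about polynomials that we use.

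## 2 Main Results

Fix $0<s<1$ and $c_{\mathsf M}\ge5$, and put $p=s/(1-s)$. Unless stated otherwise, constants, including those in $\lesssim$ and in "large $n$", depend only on $s$ and $c_{\mathsf M}$.

**Assumption 1 (Normalization).** $X$ is centered, its covariance function is continuous, and $\mathbb E\|X\|_2^2\le1$.

**Assumption 2 (Moment Condition).** $\mathbb E\langle X,f\rangle_2^4\le c_{\mathsf M}(\mathbb E\langle X,f\rangle_2^2)^2$ for all $f\in L^2(\mathcal T)$.

Let $\mathcal P$ be the class of laws satisfying both assumptions. The subclass $\mathcal P_0$ with $\|X\|_2=1$ almost surely is the setting of [1]. The minimax risk over a class $\mathcal Q$ is
$$\mathcal R_n(\mathcal Q)=\inf_{\hat F}\sup_{P\in\mathcal Q}\mathbb E|\hat F(x_1,\dots,x_n)-F(P)|.$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $L_K$, with continuous orthonormal eigenfunctions $e_i$. If $L_K$ has finite rank, extend the sequence by continuous functions in its null space. Define $\Gamma=(\sum_i\mu_i^p)^{1-s}$ and, for $x\ge3$,
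$$\rho(x)=\frac{\Gamma}{\sqrt x}+\Bigg\{\sum_{i>x}\Big(\mu_i\min\Big\{1,\frac{i}{x\log^2x}\Big\}\Big)^p\Bigg\}^{1-s}.\tag{2.1}$$
The proofs show that $\Gamma$ is the supremum of $F$ over either class.

### 2.1 Analysis for an Arbitrary Kernel

**Theorem 1.** There are constants $c_1,C_1>0$ such that, for all large $n$ and every kernel with $\Gamma<\infty$,
$$\mathcal R_n(\mathcal P)\le C_1\rho(c_1n).$$

**Theorem 2.** There is a constant $c_2>0$ such that, for all large $n$ and every kernel with $\Gamma<\infty$,
$$\mathcal R_n(\mathcal P_0)\ge c_2\rho(16n).$$
If $\Gamma=\infty$, the risk is infinite already over the laws in $\mathcal P_0$ with covariance of finite rank.

The constants do not depend on $K$, and no regularity of the sequence $\mu_i$ is needed. If $\mu_{2i}\ge c\mu_i$ for all $i$, both risks are of order $\rho(n)$, with constants depending also on $c>0$.

Formula (2.1) divides the eigendirections of the kernel into three ranges. Roughly the first $n$ cost only a parametric error. Those beyond $n\log^2n$ cost their full worst-case contribution to $F$. In between, $\mu_i$ is discounted by $i/(n\log^2n)$.

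### 2.2 Analysis for Polynomially Decaying Eigenvalues

In this subsection constants may also depend on $K$.

**Corollary 3.** Let $\mu_i\asymp i^{-\alpha}$ with $\alpha>1$, and put $\gamma=s(1+\alpha)-1$. The risk over either class is finite exactly when $\gamma>0$, and then
$$\mathcal R_n\asymp\begin{cases}(n\log^2n)^{-\gamma},&\gamma<1/2,\ \alpha s<1,\\ (n\log^2n)^{-\gamma}(\log\log n)^{1-s},&\gamma<1/2,\ \alpha s=1,\\ n^{-\gamma}(\log n)^{-2s},&\gamma<1/2,\ \alpha s>1,\\ n^{-1/2},&\gamma\ge1/2.\end{cases}$$

*Proof.* We have $\Gamma<\infty$ exactly when $\alpha p>1$, that is, $\gamma>0$. With $N=n\log^2n$, the sum in $\rho(n)$ has order
$$N^{-p}\sum_{n<i\le N}i^{-(\alpha-1)p}+N^{1-\alpha p}.$$
The numbers $(\alpha-1)p-1$ and $\alpha s-1$ have the same sign. Evaluate the sum in each case, raise it to the power $1-s$, and compare with $n^{-1/2}$. ∎

All four regimes occur for the cubic spline kernel, where $\alpha=4$. They correspond to $1/5<s<1/4$, $s=1/4$, $1/4<s<3/10$ and $s\ge3/10$.

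Call $\hat F$ a *Gram estimator* if it depends on the data only through the matrix $(\langle x_i,L_Kx_j\rangle_2)_{i,j\le n}$. Substituting the sample covariance for $L_C$ gives one example.

**Theorem 4.** In the setting of Corollary 3, let $0<\gamma<1/2$. For large $n$, every Gram estimator satisfies
$$\sup_{P\in\mathcal P}\mathbb E|\hat F-F|\gtrsim\big(n(\log n)^{2/(1+\alpha)}\big)^{-\gamma},$$
even if the supremum is restricted to Gaussian laws. In each of the three regimes, this exceeds the minimax risk by a positive power of $\log n$.

## 3 Comparisons and Discussions

In functional linear regression, the spectrum of $\mathscr L_K$ is usually the subject of an assumption [1, 2]. To our knowledge, minimax estimation of $F$ has not been studied.

The closest statistical results concern the spectrum of one unknown covariance. Koltchinskii [3] obtains optimal rates for $\mathrm{Tr}f(\Sigma)$ with Gaussian data, smooth $f$ and effective rank $O(n)$. His smoothness conditions exclude $x^s$. Kong and Valiant [4] recover a bounded spectrum from fewer samples than dimensions, using the cycle statistics of Li, Nguyen and Woodruff [5]. They assume a linear transform of independent coordinates, and their variance bound for cycles of length $m$ carries a factor $m^{O(m)}$. Lemma 7 below has only an exponential factor for centered cycles of logarithmic length, and needs no independence of coordinates. When applied to $L_K^{1/2}x_1,\dots,L_K^{1/2}x_n$, the methods of [3, 4] give Gram estimators. By Theorem 4, no refinement within that class reaches the nonparametric rates of Corollary 3.

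Related problems have been studied in other observation models. Yang [6] uses polynomial approximation of fractional powers for sketching Schatten norms. Lee and Jo [7] estimate the fidelity to a known quantum state, which is the analogue of $s=1/2$. For power-law reference spectra their bounds leave at least a logarithmic gap. Chebyshev moments are used for quantum spectrum estimation in [8], and a pilot estimate followed by unbiased trace polynomials appears in [9].

Several of our tools are established ones. Polynomial approximation paired with moment-matching priors goes back to [10] and was developed in [11, 12]. The reweighting by $1/x$ in Lemma 13 follows [12]. Lemma 9 is a simple version of robust Gram matrix estimation [13]. The likelihood ratio identity in Lemma 11 is standard for spiked covariances [14]. Formula (4.4) is the integrated form of [1, Theorem 5]. The main new steps are Lemma 7, the preconditioner of Proposition 10, and the lower bound that matches it scale by scale.

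**Remark 1.** By Markov's inequality, $\hat F+C_1\rho(c_1n)/\delta$ is an upper confidence bound for $F$ at level $1-\delta$. A pilot sample of unlabeled curves therefore certifies the step-sizes in [1]. This affects their constants, not their convergence exponents. Our estimator uses $s$ and $c_{\mathsf M}$, and we do not claim that it runs in polynomial time.

**Remark 2.** For $s=1/2$ we have $\Gamma=(\mathrm{Tr}L_K)^{1/2}<\infty$. The squared Bures–Wasserstein distance [15] between $L_K$ and $L_C$ is $\mathrm{Tr}L_K+\mathrm{Tr}L_C-2F$. Since $\mathrm{Tr}L_C=1$ on $\mathcal P_0$, Theorems 1 and 2 also give the minimax risk for this squared distance, for every reference kernel.

**Remark 3.** Assumption 2 cannot be dropped. Take $j$ large, and compare $X=\pm e_j$ with the law that equals $\pm e_1$ with probability $1/n$ and $\pm e_j$ otherwise. The two-point method gives risk at least a constant times $(\mu_1/n)^s$. If $\alpha s>1$ and $s<1/2$, this is polynomially larger than the rate in Corollary 3.

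## 4 Error Decomposition

In Sections 4 and 5 we rescale $K$ so that $\mu_1=1$, whence $\Gamma\ge1$. We use three independent groups of $n$ curves. Put
$$\omega=\max\Big\{\frac2s,\frac1{1-s}\Big\},\qquad k=\lceil4(\omega+2)\log n\rceil,\qquad d_j=2^j\Big\lfloor\frac n{2M}\Big\rfloor,$$
where the constant $M$ is specified in Section 5. Let $N=d_J$ be the first $d_j$ that is at least $n\log^2n$.

Assumption 2 passes to linear images of $X$. It also gives, by [1, Lemma 9],
$$\mathbb E\|WX\|^4\le c_{\mathsf M}(\mathbb E\|WX\|^2)^2\quad\text{for every compact operator }W.\tag{4.1}$$

The operator $\mathscr L_C=L_K^{1/2}L_CL_K^{1/2}$ has the same nonzero eigenvalues as $\mathscr L_K$. Write $\sigma_i=\mathbb E\langle X,e_i\rangle_2^2$, so that $\sum_i\sigma_i\le1$. If $\Pi$ projects onto the span of $\{e_i:i\in I\}$, Jensen's and Hölder's inequalities give
$$\mathrm{Tr}((\Pi\mathscr L_C\Pi)^s)\le\sum_{i\in I}(\mu_i\sigma_i)^s\le\Big(\sum_{i\in I}\mu_i^p\Big)^{1-s}.\tag{4.2}$$
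In particular $F\le\Gamma$.

Let $Z=(\sqrt{\mu_i}\langle X,e_i\rangle_2)_{i\le N}$ and $\Sigma=\mathbb EZZ^\top$. Take $I=\{1,\dots,N\}$ and write $\mathscr L_C=\mathscr L_C^{1/2}\Pi\mathscr L_C^{1/2}+\mathscr L_C^{1/2}\Pi^\perp\mathscr L_C^{1/2}$. For positive operators, $\mathrm{Tr}(S+T)^s\le\mathrm{Tr}S^s+\mathrm{Tr}T^s$ [16]. Together with (4.2), this gives
$$0\le F-\mathrm{Tr}\Sigma^s\le\Big(\sum_{i>N}\mu_i^p\Big)^{1-s}.\tag{4.3}$$

Put $\ell(\lambda)=\log\det(I+\Sigma/\lambda)$ and $\mathcal N(\lambda)=\mathrm{Tr}(\Sigma(\Sigma+\lambda I)^{-1})$. Then $\mathcal N(\lambda)\le\ell(\lambda)\le1/\lambda$. Integration by parts in the beta integral gives, with $c_s=s\sin(\pi s)/\pi$,
$$x^s=c_s\int_0^\infty\lambda^{s-1}\log(1+x/\lambda)\,d\lambda,\qquad\mathrm{Tr}\Sigma^s=c_s\int_0^\infty\lambda^{s-1}\ell(\lambda)\,d\lambda.\tag{4.4}$$
We estimate each $\ell(\lambda)$ using the following polynomial, constructed in the appendix.

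**Lemma 5.** There is a real polynomial $q(x)=\sum_{l\le4k}q_lx^l$ with these properties.

(a) On $(0,1]$ we have $0\le q'(x)\le1/x$ and $0\le q(x)-\log x\le\log(1+(k^2x)^{-3})$.

(b) On $[1/4,1]$ we have $q(x)-\log x\le2e^{-k/4}$.

(c) If $\zeta\in\mathbb C$ is within distance $h$ of $[0,1]$, then $|q(\zeta)|\le32k^2e^{8k\sqrt h}$.

The first two groups will supply a positive definite matrix $G=G(\lambda)$. Let $Z_1,\dots,Z_n$ come from the third group, and set
$$V_i=G^{-1/2}Z_i,\qquad A_i=V_iV_i^\top+\lambda G^{-1}.$$
Write $\operatorname{avg}$ for the average over ordered tuples of distinct indices in $\{1,\dots,n\}$. Define
$$\tilde\ell(\lambda)=\log\det(G/\lambda)+\sum_lq_l\operatorname{avg}\mathrm{Tr}(A_{i_1}\cdots A_{i_l}),$$
where the empty product is $I$. Let $\hat\ell(\lambda)$ be the nearest point to $\tilde\ell(\lambda)$ in $[0,1/\lambda]$. Our estimator is
$$\hat F=c_s\int_{n^{-\omega}}^{n^\omega}\lambda^{s-1}\hat\ell(\lambda)\,d\lambda.\tag{4.5}$$

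For fixed $G$, put $B=G^{-1/2}\Sigma G^{-1/2}$, $A=B+\lambda G^{-1}$ and $Y_i=V_iV_i^\top-B$.

**Proposition 6.** Suppose $G\succeq\Sigma+\lambda I$, so that $0\prec A\preceq I$. Then
$$\tilde\ell(\lambda)-\ell(\lambda)=\mathrm{Tr}(q(A)-\log A)+\sum_{m=1}^{4k}H_m,\tag{4.6}$$
where, with $R=(\zeta I-A)^{-1}$ and a contour surrounding $[0,1]$,
$$H_m=\frac1{2\pi\mathrm i}\oint q(\zeta)\operatorname{avg}\mathrm{Tr}(R^2Y_{i_1}RY_{i_2}\cdots RY_{i_m})\,d\zeta.$$

*Proof.* We have $\ell(\lambda)=\log\det(G/\lambda)+\mathrm{Tr}\log A$. Expand each product using $A_i=A+Y_i$. The terms without a factor $Y_i$ sum to $\mathrm{Tr}\,q(A)$. The Laurent expansion of $R$ at infinity gives
$$\sum_{l_0+\dots+l_m=l-m}A^{l_0}Y_{i_1}A^{l_1}\cdots Y_{i_m}A^{l_m}=\frac1{2\pi\mathrm i}\oint\zeta^lRY_{i_1}R\cdots Y_{i_m}R\,d\zeta.$$
Hence the terms with $m$ such factors sum to $H_m$. ∎

We call the two parts of (4.6) the approximation error and the stochastic error.

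## 5 Bounding the Risk from Above

### 5.1 Analysis of the Stochastic Error

**Lemma 7.** Let $V_1,\dots,V_n$ be independent copies of a vector satisfying the moment condition. Suppose that $B=\mathbb EV_1V_1^\top\preceq I$ and $\mathrm{Tr}B\le\delta$, and put $Y_i=V_iV_i^\top-B$. For every $b>0$ there is $C_b$, depending only on $b$ and $c_{\mathsf M}$, such that
$$\mathbb E\big|\operatorname{avg}\mathrm{Tr}(R_1Y_{i_1}\cdots R_mY_{i_m})\big|^2\le C_b^m\Big(\frac{\mathrm{Tr}B}n\Big)^2\Big(\frac\delta n\Big)^{m-2}\prod_{j=1}^m\|R_j\|^2$$
for all complex matrices $R_j$ and all $2\le m\le\min\{b\log\delta,n/2\}$.

*Proof.* Assume $\|R_j\|=1$. Since $\mathbb EY_i=0$, two tuples are uncorrelated unless they contain the same indices. The left side is therefore at most $(2/n)^m\sum_{\pi\in S_m}|I_\pi|$, where
$$I_\pi=\mathbb E\Big[\mathrm{Tr}(R_1Y_1\cdots R_mY_m)\,\overline{\mathrm{Tr}(R_1Y_{\pi(1)}\cdots R_mY_{\pi(m)})}\Big].$$

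We first bound the four-index tensor $T=\mathbb E[Y_1\otimes Y_1]=\mathbb EV_1^{\otimes4}-B\otimes B$. The moment condition and (4.1) give
$$\|\mathbb EV_1^{\otimes4}\|_{\rm HS}^2=\mathbb E\langle V_1,V_2\rangle^4\le c_{\mathsf M}\mathbb E\langle V_1,BV_1\rangle^2\le c_{\mathsf M}^2(\mathrm{Tr}B^2)^2.$$
Thus $\|T\|_{\rm HS}\le2c_{\mathsf M}\mathrm{Tr}B$. This bounds the operator norm of $T$ for every division of its indices into inputs and outputs. For a real unit vector $u$, Hölder's inequality gives
$$\big\|\mathbb E[\langle u,V_1\rangle V_1^{\otimes3}]\big\|_{\rm HS}^2=\mathbb E\big[\langle u,V_1\rangle\langle u,V_2\rangle\langle V_1,V_2\rangle^3\big]\le c_{\mathsf M}^{1/2}(c_{\mathsf M}^2\delta^2)^{3/4}.$$
Also $\|Bu\|\|B\|_{\rm HS}\le\delta^{1/2}$. So when the indices are divided as one against three, the operator norm is at most $2c_{\mathsf M}\delta^{3/4}$. Since $T$ is real, these bounds also hold over $\mathbb C$.

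Now write the traces in $I_\pi$ in coordinates. By independence, $I_\pi$ is the contraction of a tensor network with a copy of $T$ at each vertex $1,\dots,m$. Its edges form the two cycles $(1,\dots,m)$ and $(\pi(1),\dots,\pi(m))$, and each edge carries a matrix of norm one. Contract the vertices in the order $1,\dots,m$. Each copy of $T$ maps the indices of edges from earlier vertices to the indices of edges toward later vertices, and acts as the identity on other open indices. Hence $|I_\pi|$ is at most the product of the corresponding operator norms.

Suppose that the cyclic sequence $\pi$ has $r$ local maxima, and therefore $r$ local minima. Every vertex other than $1$ and $m$ has exactly one earlier neighbor in the first cycle. If it is a local extremum of the second cycle, it has one or three earlier edges in total. There are $2r-2$ such vertices, so
$$|I_\pi|\le(2c_{\mathsf M})^m(\mathrm{Tr}B)^2\delta^{m-2}\delta^{-(r-1)/2}.$$

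There are at most $m(2r)^m$ such permutations. Indeed, after rotating the sequence to start at $1$, it consists of $2r$ alternately increasing and decreasing runs, possibly empty, and is determined by assigning each value to its run. Since $\delta\ge e^{m/b}$,
$$\sum_{r\ge1}m(2r)^m\delta^{-(r-1)/2}\le m\Big(\sum_{r\ge1}2re^{-(r-1)/(2b)}\Big)^m.$$
The last series converges, which proves the lemma. ∎

**Proposition 8.** For every sufficiently large constant $M$, the following holds for large $n$. If $G\succeq\Sigma+\lambda I$ and $\mathrm{Tr}B\le n/M$, then
$$\mathbb E\Big|\sum_{m=1}^{4k}H_m\Big|\lesssim\frac{\mathcal N(\lambda)}{\sqrt n}.$$

*Proof.* We have $H_1=n^{-1}\sum_i\mathrm{Tr}(q'(A)Y_i)$ and $0\preceq q'(A)\preceq A^{-1}$. By (4.1),
$$\mathbb EH_1^2\le\frac{c_{\mathsf M}}n(\mathrm{Tr}BA^{-1})^2=\frac{c_{\mathsf M}}n\mathcal N(\lambda)^2.$$

For $m\ge2$, set $b=40(\omega+2)$ and $h=(4b)^{-2}$, and require $M\ge4C_b/h^2$. For large $n$ we have $4k\le b\log(n/M)$ and $e^{8k\sqrt h}\le n^{1/4}$. Take the contour at distance $h$ from $[0,1]$, on which $\|R\|\le1/h$. Minkowski's inequality, Lemma 5(c) and Lemma 7 with $\delta=n/M$ give
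$$(\mathbb E|H_m|^2)^{1/2}\lesssim k^2n^{1/4}h^{-m-1}C_b^{m/2}M^{-(m-2)/2}\frac{\mathrm{Tr}B}n\lesssim2^{-m}k^2n^{-3/4}\mathrm{Tr}B.$$
Sum over $m$, and use $\mathrm{Tr}B\le\mathrm{Tr}BA^{-1}=\mathcal N(\lambda)$. ∎

### 5.2 Analysis of the Approximation Error

We first show which preconditioners can be learned from the second group.

**Lemma 9.** There are constants $M_0,c>0$ with the following property. Given $E\succ0$, one can construct $G\succ0$ from $n$ copies of $Z$ such that, whenever $\mathrm{Tr}(\Sigma(\Sigma+E)^{-1})\le n/M_0$,
$$\mathbb P\big(\Sigma+E\preceq G\preceq2(\Sigma+E)\big)\ge1-e^{-cn}.$$

*Proof.* Let $L=30c_{\mathsf M}$ and
$$\psi(v)=v^\top Ev+\frac1n\sum_i\min\{\langle v,Z_i\rangle^2,L\}.$$
Call $Q\succ0$ feasible if $|\psi(v)-v^\top Qv|\le1/8$ whenever $v^\top Qv\le1$.

Put $Q_0=\Sigma+E$. On the ellipsoid $v^\top Q_0v\le1$, the moment condition gives $|\mathbb E\psi(v)-v^\top Q_0v|\le c_{\mathsf M}/L=1/30$. The function $\min\{t^2,L\}$ is $2\sqrt L$-Lipschitz. Symmetrization and contraction therefore bound the expected supremum of $|\psi-\mathbb E\psi|$ over the ellipsoid by
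$$8\sqrt{L\,\mathrm{Tr}(\Sigma Q_0^{-1})/n}\le8\sqrt{L/M_0}.$$
Choose $M_0$ to make this at most $1/30$. By the bounded differences inequality, the supremum is at most $2/30$ with probability at least $1-e^{-cn}$. On that event $Q_0$ is feasible with room to spare, so some rational matrix is feasible.

Let $Q$ be the first feasible matrix in a fixed enumeration of the rational positive definite matrices, or $I$ if there is none. Any two feasible matrices satisfy $Q\succeq\frac34Q'$. Indeed, if $v^\top Q'v=1$, then either $v^\top Qv>1$ or $v^\top Qv\ge\psi(v)-1/8\ge3/4$. Thus $G=\frac43Q$ satisfies $Q_0\preceq G\preceq\frac{16}9Q_0$ on the event above. ∎

Fix $M\ge\max\{M_0,1\}$ large enough for Proposition 8. We will take $E=D+\lambda I$ with $D$ diagonal. A large $D$ makes Lemma 9 applicable, while a small $D$ keeps the eigenvalues of $A$ away from zero. The following choice balances these requirements separately for each $\lambda$.

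For $0\le j<J$, let $I_j=(d_j,2d_j]$ and $\tau_j=\sum_{i\in I_j}\Sigma_{ii}$. Given numbers $\hat\tau_j\ge0$, put
$$u_j=\frac{\hat\tau_j}{N\lambda},\qquad\Phi=\Phi(\lambda)=\sum_{j<J}d_j\log(1+u_j),\qquad w_j=\min\Big\{\frac{d_j}\Phi,\frac\Phi{d_j}\Big\}^{1/2}.$$
Because the $d_j$ double, $\sum_jw_j\le7$. Let $D$ vanish on the first $d_0$ coordinates and equal
$$D_j=\frac{14M\hat\tau_j}{nw_j}$$
on $I_j$. If $\Phi=0$, take $D=0$.

**Proposition 10.** Suppose $\hat\tau_j\ge\tau_j$ for all $j$, and let $E=D+\lambda I$. Then $\mathrm{Tr}(\Sigma(\Sigma+E)^{-1})\le n/M$. If also $\Sigma+E\preceq G\preceq2(\Sigma+E)$, then $\mathrm{Tr}B\le n/M$ and
$$0\le\mathrm{Tr}(q(A)-\log A)\lesssim\Phi(\lambda)+Ne^{-k/4}.$$

*Proof.* The first trace is $\sum_i\xi_i/(1+\xi_i)$, where $\xi_i$ are the eigenvalues of $\Sigma^{1/2}E^{-1}\Sigma^{1/2}$. This matrix is the sum of a positive matrix of rank at most $d_0$ and a positive matrix of trace $\sum_j\tau_j/(D_j+\lambda)\le n/(2M)$. Weyl's inequalities give the bound $d_0+n/(2M)\le n/M$. The bound on $\mathrm{Tr}B$ follows from $G\succeq\Sigma+E$.

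For every $v\ne0$,
$$\frac{v^\top(\Sigma+\lambda I)v}{v^\top Gv}\ge\frac{\lambda\|v\|^2}{2v^\top(D+\lambda I)v}.$$
By the min–max principle, the ordered eigenvalues of $A$ dominate the ordered numbers $\lambda/(2D_{ii}+2\lambda)$. Each of these numbers is at least $\min\{1/4,\lambda/(4D_{ii})\}$. The function $q-\log$ is nonincreasing on $(0,1]$, so Lemma 5 gives
$$\mathrm{Tr}(q(A)-\log A)\le2Ne^{-k/4}+\sum_jd_j\log\Big(1+\Big(\frac{4D_j}{k^2\lambda}\Big)^3\Big).$$

This settles the case $\Phi=0$. Otherwise, $N\le2nk^2$ gives $4D_j/(k^2\lambda)\le112Mu_j/w_j$. It therefore suffices to bound the sum of $S_j=d_j\log(1+(u_j/w_j)^3)$.

If $d_j\le\Phi$, then
$$S_j\le3d_j\log(1+u_j)+3d_j/w_j=3d_j\log(1+u_j)+3\Phi w_j.$$
If $d_j>\Phi$, then $\log(1+u_j)\le\Phi/d_j=w_j^2<1$. Hence $u_j\le2w_j^2$ and $S_j\le8d_jw_j^3=8\Phi w_j$. Altogether $\sum_jS_j\le59\Phi$. ∎

*Proof of Theorem 1.* Let $\hat\tau_j$ be twice the empirical mean of $\sum_{i\in I_j}\mu_i\langle X,e_i\rangle_2^2$ in the first group. The mean of $n$ independent copies of a nonnegative variable $\xi$ satisfies
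$$\mathbb P(\bar\xi<\mathbb E\xi/2)\le\exp\big(-n(\mathbb E\xi)^2/(8\mathbb E\xi^2)\big).$$
By (4.1), it follows that $\mathbb P(\hat\tau_j<\tau_j)\le e^{-n/(8c_{\mathsf M})}$.

For each $\lambda$, obtain $G(\lambda)$ from the second group by Lemma 9 with $E=D+\lambda I$. This construction is jointly measurable in $\lambda$ and the data. For fixed $\lambda$, the hypotheses of Propositions 6, 8 and 10 hold outside an event of probability $e^{-c'n}$, determined by the first two groups. On that event $|\hat\ell-\ell|\le1/\lambda$. Conditioning on those groups gives
$$\mathbb E|\hat\ell(\lambda)-\ell(\lambda)|\lesssim\mathbb E\Phi(\lambda)+\frac{\mathcal N(\lambda)}{\sqrt n}+Nn^{-\omega-2}+\frac{e^{-c'n}}\lambda.\tag{5.1}$$

Integrate (5.1) as in (4.5). By (4.4), the second term contributes at most $\Gamma/\sqrt n$. The last two contribute $O(n^{-1/2})$. So do the two ranges of $\lambda$ omitted in (4.5), because $\ell(\lambda)\le\min\{N\log(1+1/\lambda),1/\lambda\}$.

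For the first term, put $t_j=\sum_{i\in I_j}\sigma_i$. Then $\tau_j\le\mu_{d_j}t_j$ and $\sum_jt_j\le1$. By (4.4) and the inequalities of Jensen and Hölder,
$$c_s\int_0^\infty\lambda^{s-1}\mathbb E\Phi(\lambda)\,d\lambda=\sum_jd_j\,\mathbb E\Big(\frac{\hat\tau_j}N\Big)^s\le2\sum_jd_j\Big(\frac{\mu_{d_j}t_j}N\Big)^s\le2\Big\{\sum_jd_j\Big(\frac{\mu_{d_j}d_j}N\Big)^p\Big\}^{1-s}.$$
The $j$th term in braces is at most a constant times $\sum_{d_j/2<i\le d_j}(\mu_ii/N)^p$. Adding (4.3), we obtain $\mathbb E|\hat F-F|\lesssim\rho(d_0/2)$. Replacing $n$ by $\lfloor n/3\rfloor$ proves the theorem with $c_1=1/(20M)$. ∎

## 6 Bounding the Risk from Below

In this section $k=\lceil\log n\rceil$. Let $g,g_1,g_2,\dots$ be independent $N(0,I_n)$ vectors, and let $W$ be an independent $n\times n$ standard Wishart matrix with $4n$ degrees of freedom.

Estimators may be restricted to $[0,\Gamma]$. For two priors, with expectations $\mathbb E_0,\mathbb E_1$ and laws $\mathbb Q_0,\mathbb Q_1$ of the observation, the triangle inequality then gives
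$$2\sup_P\mathbb E|\hat F-F|\ge\mathbb E_1F-\mathbb E_0F-\Gamma\,\mathrm{TV}(\mathbb Q_0,\mathbb Q_1).\tag{6.1}$$

**Lemma 11.** Let $\nu_0,\nu_1$ be probability measures on $[0,1/2]$ with equal moments up to order $k$, where $2k+3\le n$. The laws of $W+xgg^\top$ under $x\sim\nu_0$ and $x\sim\nu_1$ are within total variation distance $\int(4x)^{k+1}d(\nu_0+\nu_1)$.

*Proof.* We may shift both measures slightly to the right, since total variation is lower semicontinuous under weak convergence. Let $u$ be uniform on the unit sphere of $\mathbb R^{4n+1}$. Given $u$, let a matrix have $n$ independent rows with law $N(0,I-(1-x)uu^\top)$. Its Gram matrix has the law of $W+xgg^\top$.

Let $f_x$ be the density of this matrix, averaged over $u$, relative to the standard Gaussian law. Gaussian integration gives
$$\langle f_x,f_{x'}\rangle=\mathbb E\big(1-(1-x)(1-x')u_1^2\big)^{-n/2}=\sum_{j\ge0}a_j(1-x)^j(1-x')^j.$$
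Here, with rising factorials and $\xi\sim\mathrm{Beta}(n/2,(3n+1)/2)$,
$$a_j=\frac{(n/2)_j(1/2)_j}{j!\,(2n+1/2)_j}\le\frac{(n/2)_j}{(2n+1/2)_j}=\mathbb E\xi^j.$$

Put $r=k+1$ and $\nu=\nu_1-\nu_0$. Taylor's theorem gives $|\int(1-x)^jd\nu|\le\binom jr\int x^rd|\nu|$. Since $\binom jr^2\le4^r\binom{j+2r}{2r}$,
$$\sum_ja_j\binom jr^2\le4^r\,\mathbb E(1-\xi)^{-2r-1}=4^r\prod_{i=1}^{2r+1}\frac{4n+1-2i}{3n+1-2i}\le2\cdot16^r.$$
Thus $\|\int f_x\,d\nu\|_{L^2}\le\sqrt2\int(4x)^rd|\nu|$. The total variation distance is at most half of this norm. ∎

**Lemma 12.** Let $n$ be large, $d\ge n$ an integer, $a>0$, and $v=an/\max\{d,nk^2\}$. There are two laws for a vector $y\in[0,a]^d$ such that $\sum_iy_i\le dv$ under both,
$$\mathbb E_1\sum_iy_i^s-\mathbb E_0\sum_iy_i^s\gtrsim dv^s,$$
and the two laws of $aW+\sum_iy_ig_ig_i^\top$ are within total variation distance $3k^2/d$.

*Proof.* Take $\nu_0,\nu_1$ and $\eta$ from Lemma 13 in the appendix. Let $\theta=\min\{1,nk^2/d\}/(4e^2)$ and $y_i=a\theta\xi_i$, where the $\xi_i$ are independent with law $\nu_0$ or $\nu_1$. Note that $a\theta k^{-2}=v/(4e^2)$. Replace the $\xi_i$ one at a time. By Lemma 11, the total variation distance is at most
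$$2dk^{-2}(4\theta)^{k+1}\le2dk^{-2}e^{-2}n^{-2}(nk^2/d)^2\le k^2/d.$$

The mean and variance of $\xi_i$ are at most $k^{-2}$. By Chebyshev's inequality, $\sum_i\xi_i>2dk^{-2}$ has probability at most $k^2/d$. On this event reset $y$ to zero. Then $\sum_iy_i\le dv$ always holds, and the distance increases by at most $2k^2/d$. The difference of expectations is at least $(a\theta)^s(\eta dk^{-2s}-k^2)\gtrsim dv^s$. ∎

*Proof of Theorem 2.*

*Step 1: the parametric term.* Fix $m$, and put $\Gamma_m=(\sum_{i\le m}\mu_i^p)^{1-s}$ and $b_i=\mu_i^p/\sum_{l\le m}\mu_l^p$. Let $\epsilon_i$ be independent random signs, and let $j>m$. Take $X=\sum_{i\le m}\epsilon_i\sqrt{b_i}e_i$ with probability $t$, and $X=\epsilon_0e_j$ otherwise.

The moment condition holds with constant $\max\{3/t,1/(1-t)\}$. So the law belongs to $\mathcal P_0$ for $3/5\le t\le4/5$, and
$$F=t^s\Gamma_m+(1-t)^s\mu_j^s.$$
For $t=0.7$ and $t=0.7+0.1/\sqrt n$, Pinsker's inequality puts the sample laws within total variation distance $1/2$. Apply the two-point bound, and let $j\to\infty$ and then $m\to\infty$. This gives
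$$\mathcal R_n(\mathcal P_0)\gtrsim\Gamma/\sqrt n,\tag{6.2}$$
including the assertion for $\Gamma=\infty$. The choice $t=1$ also lies in $\mathcal P_0$ and has $F=\Gamma_m$, so $\sup F=\Gamma$.

*Step 2: Gaussian priors.* Assume $\Gamma<\infty$, and now put $d_j=2^j\cdot4n$ for $j\ge0$. Consider finitely many $j$ with $\mu_{4d_j}>0$. If there are none, (6.2) proves the theorem. Choose $t_j>0$ with sum one, and set $a_j=t_j\mu_{4d_j}/(20n)$.

We let $\mathscr L_C$ be block diagonal in the basis $(e_i)$, with independent blocks on the index sets $(2d_j,4d_j]$ and zero elsewhere. Block $j$ has Haar distributed eigenvectors. Its eigenvalues are $4n$ copies of $a_j$, the $d_j$ entries of the vector in Lemma 12 with $(d,a)=(d_j,a_j)$, and zeros. Let $X$ be the corresponding centered Gaussian function in the span of these $e_i$. Block $j$ has trace at most $5na_j$ and norm $a_j$, so
$$\mathrm{Tr}L_C\le1/4,\qquad\|L_C\|\le1/(20n).\tag{6.3}$$

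Under either prior, the $n\times2d_j$ matrix of coordinates of $L_K^{1/2}x_1,\dots,L_K^{1/2}x_n$ in block $j$ is invariant under right multiplication by orthogonal matrices. Its conditional law given its Gram matrix is thus the same under both priors. By Lemma 12 and independence of the blocks,
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\sum_j\frac{3k^2}{d_j}\le\frac{2k^2}n.$$
Choosing the $t_j$ to give equality in Hölder's inequality, we also have
$$\mathbb E_1F-\mathbb E_0F\gtrsim\sum_jd_j\Big(\frac{t_j\mu_{4d_j}}{\max\{d_j,nk^2\}}\Big)^s=\Big\{\sum_jd_j\Big(\mu_{4d_j}\min\Big\{1,\frac{d_j}{nk^2}\Big\}\Big)^p\Big\}^{1-s}.\tag{6.4}$$
Up to a constant, the $j$th term in braces dominates the terms with $4d_j<i\le8d_j$ in the sum defining $\rho(16n)$.

*Step 3: passing to the unit sphere.* Choose $i_*$ beyond all the blocks, with $\mu_{i_*}^s\le\Gamma/n$. With $\Omega=\{\|X\|_2\le1\}$ and an independent sign $\epsilon$, put
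$$X'=X1_\Omega+\epsilon(1-\|X\|_2^21_\Omega)^{1/2}e_{i_*}.$$
Then $X'$ is centered and has norm one. The transformation does not depend on the unknown law, so it cannot increase total variation.

By (6.3), $\operatorname{Var}\|X\|_2^2=2\,\mathrm{Tr}L_C^2\le1/(40n)$, and hence $\mathbb P(\Omega^c)\le1/(20n)$. By Cauchy–Schwarz, the covariance of $X1_\Omega$ lies between $(1-n^{-1/2})L_C$ and $L_C$. The transformation therefore changes $F$ by at most $2\Gamma/\sqrt n$.

To check the moment condition, write $\langle X',f\rangle_2=U+\epsilon V$ according to the two summands of $X'$. For large $n$ we have $\mathbb EU^4\le4(\mathbb EU^2)^2$. By (6.3), $V^2\le\frac43\mathbb EV^2$. Hence
$$\mathbb E(U+\epsilon V)^4=\mathbb EU^4+6\mathbb EU^2V^2+\mathbb EV^4\le4(\mathbb EU^2+\mathbb EV^2)^2.$$
The law of $X'$ thus belongs to $\mathcal P_0$.

By (6.1), the right side of (6.4) is at most a constant times $\mathcal R_n(\mathcal P_0)+\Gamma/\sqrt n$. Let the number of blocks increase, and use (6.2). ∎

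*Proof of Theorem 4.* Apply Lemma 12 with $d=\lceil n(\log n)^{2/(1+\alpha)}\rceil$ and $a=cn^{-1-\alpha}$. For large $n$ we have $d\le nk^2$, so $v=a/k^2\asymp cd^{-1-\alpha}$.

Let $L_K^{1/2}X$ have independent centered Gaussian coordinates in the basis $(e_i)$. Give the first $4n$ coordinates variance $a$ and the next $d$ variances $y_1,\dots,y_d$, and let $X$ have no other components. Then
$$\mathrm{Tr}L_C\le\frac{4na}{\mu_{4n}}+\frac{dv}{\mu_{5d}}\le1$$
if $c$ is small enough, so these laws belong to $\mathcal P$. The Gram matrix has the law of $aW+\sum_iy_ig_ig_i^\top$. Applying (6.1) with this matrix as the observation gives
$$2\sup_P\mathbb E|\hat F-F|\ge c'd^{-\gamma}-3\Gamma k^2/d.$$
The second term is negligible because $\gamma<1/2$. ∎

## Appendix: Two Technical Lemmas

We use Bernstein's growth inequality: a polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ has modulus at most $e^{mt}$ at every $z\in\mathbb C$ with $|z-1|+|z+1|\le2\cosh t$, where $t\ge0$.

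*Proof of Lemma 5.* Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
$$f(x)=\frac{1-T_k(1-2x)}{2k^2x},\qquad\chi(x)=f(x)^3(1-x)^k,\qquad q(x)=-\int_x^1\frac{1-\chi(y)}y\,dy.$$
Since $f(\sin^2\theta)=\sin^2(k\theta)/(k\sin\theta)^2$, we have $f(0)=1$ and $0\le f(x)\le\min\{1,(k^2x)^{-1}\}$ on $[0,1]$. Hence $q$ is a polynomial of degree at most $4k$, and $0\le q'(x)\le1/x$. Moreover,
$$0\le q(x)-\log x=\int_x^1\frac{\chi(y)}y\,dy\le\int_x^\infty\frac{2\,dy}{y(1+(k^2y)^3)}=\frac23\log(1+(k^2x)^{-3}).$$
This proves (a). Part (b) follows from $\chi\le e^{-k/4}$ on $[1/4,1]$.

Markov's inequality for polynomials gives $|\chi'|\le32k^2$ on $[0,1]$, so $|q|\le32k^2$ there. If $\zeta$ is within distance $h$ of $[0,1]$, then $z=2\zeta-1$ satisfies $|z-1|+|z+1|\le2+4h\le2\cosh(2\sqrt h)$. Bernstein's inequality gives (c). ∎

**Lemma 13.** Let $\eta=19^{-1/(1-s)}$ and $k\ge2$. There are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $k$, with mean at most $k^{-2}$, and with
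$$\int x^s\,d(\nu_1-\nu_0)\ge\eta k^{-2s}.$$

*Proof.* Put $y=\eta k^{-2}$. For a polynomial $f$ of degree at most $k$, Bernstein's inequality on $[k^{-2},1]$ gives
$$|f(y)|\le\Big(\frac{k+1}{k-1}\Big)^k\max_{[k^{-2},1]}|f|\le9\max_{[k^{-2},1]}|f|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma$ on $[k^{-2},1]$, of total variation norm at most $9$, with $\int f\,d\varsigma=f(y)$ for all such $f$. On $(0,1]$ define
$$d\nu_1=\frac y{10x}\,d(\delta_y+\varsigma^-),\qquad d\nu_0=\frac y{10x}\,d\varsigma^+.$$
Both masses are at most one, and we place the remaining mass at zero. The moments agree up to order $k$, and the means are at most $y$. Finally,
$$\int x^s\,d(\nu_1-\nu_0)\ge\frac y{10}\big(y^{s-1}-9k^{2-2s}\big)=\eta k^{-2s}.\qquad∎$$
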